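\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Calibrated Posterior Interval Estimation\\ with Any Number of Subsets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior interval estimation splits $n$ observations into $K$ subsets of size $m$, samples a tempered posterior on each, and averages quantiles. Li, Srivastava and Dunson proved that the resulting Wasserstein posterior is within $o_p(m^{-1/2})$ of the full posterior in the $W_2$ distance, and within $o_p(n^{-1/2})$ if the maximum likelihood estimator is unbiased. We remove the unbiasedness condition. One shift of the averaged quantiles, computed by simulating from the model without returning to the data, gives error $o_p(n^{-1/2})$ under their hypotheses, however fast $K$ grows. Under moment conditions that allow the dimension $d$ to grow, the shifted joint posterior has error at most $Cd(nm)^{-1/2}$ for all $K$ once $m\geq Cd^2$. Up to a remainder of that size, the error of the unshifted posterior equals the norm of the subset bias, which is at most $Cd/m$. Both orders are attained, and no rule that locates the posterior from the subset estimators alone can improve on $d(nm)^{-1/2}$ in general.
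\end{abstract}

Key words: Bias calibration; Credible interval; Divide and conquer; Growing dimension; Indirect inference; Wasserstein barycenter.

\section{Introduction}

We study how closely an average of subset posteriors can reproduce the posterior given all the data. The algorithm of Li, Srivastava and Dunson \cite{LSD} raises the likelihood of each of $K$ subsets of size $m$ to the power $K$, samples the resulting posteriors in parallel, and averages their quantiles. The average is the quantile function of a Wasserstein barycenter. Their main theorem concerns linear functionals in fixed dimension, and bounds the $W_2$ distance to the full posterior by $o_p(m^{-1/2})$. The full posterior has spread $n^{-1/2}$, where $n=Km$, so this bound does not establish that the intervals are accurate when $K\to\infty$. The relevant rate $o_p(n^{-1/2})$ is proved there for exactly unbiased maximum likelihood estimators.

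Later work has widened the scope of the method. Contraction rates for the multivariate barycenter are given in \cite{SLD}. The extension to time series in \cite{OSD} has the same two rates as \cite{LSD}, and again assumes unbiasedness for the faster one. Related algorithms recenter the subset draws, either at the average of the subset means \cite{XL} or at a center supplied by the user, such as the full data estimator \cite{WS}. The surrogate posterior of \cite{JLY} uses gradients evaluated at a common point, which requires a further visit to the subsets. We know of no result in this line that reaches $o_p(n^{-1/2})$ in one round with biased estimators and unrestricted $K$.

In this article, we first identify the error of the Wasserstein posterior. It is the bias of one subset estimator, up to a remainder of order $d(nm)^{-1/2}$, where $d$ is the dimension. We then remove the bias by a calibration that takes only the average of the subset estimators as input. In fixed dimension, the general bound improves from $o_p(m^{-1/2})$ to $O_p(m^{-1/2}n^{-1/2})$. In growing dimension, the calibrated joint posterior has error $o_p(n^{-1/2})$ when $d^2=o(m)$, whereas the uncalibrated one can require $Kd^2=o(m)$. Our bounds are nonasymptotic, so they also apply when $m$ is fixed and $K\to\infty$, a case left open in \cite{LSD}. A lower bound matches the calibrated rate in $d$, $m$ and $K$ simultaneously.

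Our approach builds on frequentist ideas. The $1/m$ bias of averaged estimators is well known \cite{ZDW,RN}. Subsampling corrections \cite{ZDW} and refitting to data simulated from the local fits \cite{LI,HL,WZH} reduce it, but the available bounds keep a power of $1/m$ that limits $K$. We instead invert the exact finite sample mean of the estimator. This is indirect inference \cite{GMR}, computed by the iterative bootstrap \cite{Kuk}; see \cite{GPY} for its use in panel models and \cite{JINI} for growing dimension. Our contribution is its analysis for subset posteriors, uniformly in $K$ and with the sharp dependence on $d$. The lower bound follows the conditioning argument of Liu and Ihler \cite{LI}, who related the error of combined estimators to statistical curvature \cite{Efron} for fixed $K$ and $d$.

\section{Preliminaries}

\subsection{Wasserstein Distance and Barycenter}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, $B(t,r)$ for a closed ball, and $\|Y\|_q=(E|Y|^q)^{1/q}$. For probability measures on $\R^k$ with finite second moments, $W_2(\mu,\nu)$ is the infimum of $\|Y-Y'\|_2$ over couplings $Y\sim\mu$, $Y'\sim\nu$. The translate of $\mu$ by a vector $c$ is denoted $\mu+c$, and $W_2(\mu+c,\mu+c')=|c-c'|$. A barycenter of $\nu_1,\ldots,\nu_K$ minimizes $\mu\mapsto\sum_jW_2^2(\mu,\nu_j)$. It exists, it is unique if the $\nu_j$ have densities, and for $k=1$ its quantile function is the average of theirs \cite{AC}.

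\subsection{Wasserstein Posterior and Its Calibration}

The data are $n=Km$ independent observations from $P_{\theta_0}$, in a model with densities $p(x\mid\theta)$ indexed by a convex set $\Theta\subseteq\R^d$. Let $\ell_j$ be the log-likelihood of the $j$th subset and $\pi$ a prior density, possibly improper. The subset posteriors and the full posterior are
\[
\Pi_{m,j}(\ud t)\propto e^{K\ell_j(t)}\pi(t)\,\ud t,\qquad
\Pi_n(\ud t)\propto e^{\sum_j\ell_j(t)}\pi(t)\,\ud t .
\]
Their maximum likelihood estimators are $\hat\theta_j$ and $\hat\theta$, and $\overline\theta=K^{-1}\sum_j\hat\theta_j$.

Fix a $k\times d$ matrix $A$ of rank $k$ with $|A|\leq1$, and let a superscript $A$ denote the image of a measure under $t\mapsto At$. The Wasserstein posterior $\overline\Pi_n^A$ is the barycenter of $\Pi_{m,1}^A,\ldots,\Pi_{m,K}^A$. The choice $A=a^\T$ gives the quantile average of \cite{LSD}, and the identity matrix gives the joint barycenter.

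For a generic sample $X_1,\ldots,X_N$, let $T_N$ be the maximum likelihood estimator, chosen measurably and symmetrically in the observations. With $s(x,t)=\nabla_t\log p(x\mid t)$, define
\[
S_N(t)=\frac1N\sum_{i=1}^Ns(X_i,t),\qquad H_N(t)=-\nabla S_N(t),\qquad
I(\theta)=E_\theta\{s(X,\theta)s(X,\theta)^\T\}.
\]
The linearization error and the subset bias are
\[
R_N(\theta)=T_N-\theta-I(\theta)^{-1}S_N(\theta),\qquad
b_m(\theta)=E_\theta T_m-\theta=E_\theta R_m(\theta).
\]
The function $b_m$ depends on the model and on $m$, but not on the data. Algorithm \ref{alg} approximately solves $t+b_m(t)=\overline\theta$ over a closed convex set $\Theta_0$ containing $\theta_0$. It estimates $b_m$ by averaging $R_m$, which is much less variable than $T_m$.

\begin{algorithm}[h]
\caption{Calibrated Posterior Interval Estimation}\label{alg}
\begin{tabbing}
\enspace {\bf Input}: $\overline\theta$ and $\overline\Pi_n^A$.\\
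\enspace Set $\beta_0=0$ and $\tau=\lceil\log_2K\rceil$.\\
\enspace For $r=0$ to $\tau$\\
\qquad Let $t_r$ be the Euclidean projection of $\overline\theta-\beta_r$ on $\Theta_0$.\\
\qquad Simulate $2^r$ new independent samples of size $m$ from $P_{t_r}$.\\
\qquad Let $\beta_{r+1}$ be the average of $R_m(t_r)$ over these samples.\\
\enspace End for\\
\enspace {\bf Return}: $\hat b=\beta_{\tau+1}$ and the calibrated posterior $\widetilde\Pi_n^A=\overline\Pi_n^A-A\hat b$.
\end{tabbing}
\end{algorithm}

For a scalar functional, the algorithm subtracts $a^\T\hat b$ from both ends of the interval of \cite{LSD}. It fits fewer than $4K$ simulated samples of size $m$, and one run serves every $A$. We also consider an unprojected version, which takes $t_r=\overline\theta-\beta_r$ and returns $\hat b=0$ if some step is undefined.

\section{Main Results}

The following conditions involve two constants $C_0\geq1$ and $r_0>0$. We assume throughout that $m\geq\max(d,2)$. Constants $C$, and those implicit in $\lesssim$, depend only on $C_0$ and $r_0$ unless stated otherwise.

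\begin{assumption}\label{a1}
The densities have a common support. For each $\theta\in\Theta_0$, the ball $B(\theta,r_0)$ lies in the interior of $\Theta$, and $\log p(x\mid\cdot)$ is twice continuously differentiable on it. Moreover $E_\theta s(X,\theta)=0$, and the eigenvalues of $I(\theta)$ lie in $[1/C_0,C_0]$.
\end{assumption}

\begin{assumption}\label{a2}
Let $L_N(\theta)$ be the Lipschitz constant of $H_N$ on $B(\theta,r_0)$. For $\theta\in\Theta_0$ and $N\in\{m-1,m,n\}$, under $P_\theta$,
\[
\|T_N-\theta\|_{12}+\|S_N(\theta)\|_{12}+\|H_N(\theta)-I(\theta)\|_{12}\leq C_0(d/N)^{1/2},\qquad \|L_N(\theta)\|_3\leq C_0 .
\]
\end{assumption}

\begin{assumption}\label{a3}
On $B(\theta_0,r_0)$, $\log\pi$ is Lipschitz with constant at most $C_0d$. The posteriors are almost surely proper, and both $E_{\theta_0}\int|t-\hat\theta_1|^{12}\Pi_{m,1}(\ud t)$ and $E_{\theta_0}\int|t-\hat\theta|^{12}\Pi_n(\ud t)$ are at most $(C_0d/n)^6$.
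\end{assumption}

\begin{assumption}\label{a4}
Assumption \ref{a2} holds with all four norms replaced by $\|\cdot\|_{24}$. For $\theta\in\Theta_0$ and $X\sim P_\theta$, put $\Gamma=\sup_{t\in B(\theta,r_0)}|\nabla s(X,t)|$. Then, for all $t\in B(\theta,r_0)$ and unit vectors $u$,
\[
\|s(X,\theta)\|_{24}\leq C_0d^{1/2},\qquad \|\Gamma\|_{24}\leq C_0d,\qquad
\|u^\T\{s(X,t)-s(X,\theta)\}\|_2\leq C_0|t-\theta| .
\]
\end{assumption}

Assumptions \ref{a1} and \ref{a2} say that the estimator and the observed information fluctuate at their usual rates. They do not require a concave log-likelihood, and they follow from the hypotheses of \cite{LSD} when $\Theta_0$ is a small ball around $\theta_0$. Assumption \ref{a3} is a quantitative form of the prior continuity and uniform integrability conditions in that paper. Assumption \ref{a4} serves only to obtain the best power of $d$. Nothing is assumed about the bias function. Section 4 gives models that satisfy all four conditions in growing dimension.

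\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a3} hold. The following bounds are valid for every $K\geq1$, with norms taken over the data and the simulation.

\noindent (i) The Wasserstein posterior satisfies
\[
\Big\|\,W_2(\overline\Pi_n^A,\Pi_n^A)-|Ab_m(\theta_0)|\,\Big\|_2\leq\frac{Cd}{(nm)^{1/2}},\qquad |b_m(\theta_0)|\leq\frac{Cd}{m}.
\]
(ii) If $m\geq Cd^2$, the calibrated posterior satisfies $\|W_2(\widetilde\Pi_n^A,\Pi_n^A)\|_2\leq Cd^{3/2}(nm)^{-1/2}$. If Assumption \ref{a4} also holds, then
\[
\big\|W_2(\widetilde\Pi_n^A,\Pi_n^A)\big\|_2\leq\frac{Cd}{(nm)^{1/2}} .
\]
\end{theorem}

On the posterior scale $n^{-1/2}$, the last bound is $Cd/m^{1/2}$ and does not involve $K$. The reason is that the calibration uses the exact bias function. An error in estimating $\theta_0$ is therefore only multiplied by the Lipschitz constant of $b_m$, and no fixed power of $1/m$ is left over. A likelihood ratio identity bounds this constant without any expansion of the bias.

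The next theorem gives a direct comparison with \cite{LSD}. We take $\Theta$ to be convex, as the Taylor expansions in that paper presuppose.

\begin{theorem}\label{lsd}
Suppose only that Assumptions 1--7 of \cite{LSD} hold, with $d$ fixed. Let $A=a^\T$, use the unprojected version of Algorithm \ref{alg}, and let $m\to\infty$ with $K$ arbitrary. Then $b_m(\theta_0)=O(m^{-1})$ and
\[
W_2(\overline\Pi_n^A,\Pi_n^A)=|a^\T b_m(\theta_0)|+o_p(n^{-1/2}),\qquad
W_2(\widetilde\Pi_n^A,\Pi_n^A)=o_p(n^{-1/2}).
\]
If $\log\pi$ is Lipschitz on $\Theta$, both $o_p(n^{-1/2})$ terms are $O_p\{(nm)^{-1/2}\}$.
\end{theorem}

The first relation contains both distance bounds in Theorem 1 of \cite{LSD}. It shows that the original algorithm has error $o_p(n^{-1/2})$ if and only if $n^{1/2}a^\T b_m(\theta_0)\to0$. The second shows that the calibrated algorithm always has this accuracy.

\begin{remark}
Theorem \ref{main} also controls the credibility of intervals. If $\mu'$ is a law on $\R$ with density at most $\kappa$, Markov's inequality under an optimal coupling bounds its Kolmogorov distance from $\mu$ by $\kappa h+W_2^2(\mu,\mu')/h^2$ for every $h>0$. The distance is thus at most $2\{\kappa W_2(\mu,\mu')\}^{2/3}$. Take $|a|=1$, let $\mu'$ be the normal approximation to $\Pi_n^A$ from Lemma \ref{normal}, so that $\kappa\lesssim n^{1/2}$, and let $\mu$ be $\widetilde\Pi_n^A$ and $\Pi_n^A$ in turn. Under Assumptions \ref{a1}--\ref{a4} and $m\geq Cd^2$, the full posterior probability of a calibrated interval then differs from its nominal level by at most $C(d^2/m)^{1/3}$ in mean, for every $K$.
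\end{remark}

\section{Examples}

\subsection{Linear and logistic models with growing dimension}

Let an observation be $X=(x,y)$, with $x$ standard normal in $\R^d$. In the linear model, $y\mid x\sim\mathcal N(x^\T\theta,1)$ and $\Theta=\Theta_0=\R^d$. In the logistic model, $y\mid x$ is Bernoulli with log-odds $x^\T\theta$, $\Theta_0=B(0,\varrho)$ and $\Theta=B(0,\varrho+2)$ for a fixed $\varrho$. Neither model has the deterministic curvature bounds assumed in \cite{LSD}.

\begin{proposition}\label{glm}
Suppose $\log\pi$ is Lipschitz on $\Theta$ with constant at most $c_0d$. In both models, Assumptions \ref{a1}--\ref{a4} hold for all $K$ whenever $m\geq Cd^{3/2}$, with all constants depending only on $c_0$ and $\varrho$.
\end{proposition}

The linear model shows that the rate in Theorem \ref{main}(ii) is optimal. The efficiency of plain averaging in this model was studied in \cite{DS}; the next bound applies to every function of the subset estimators.

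\begin{theorem}\label{lower}
Consider the linear model with the flat prior, $K\geq2$ and $m\geq10(d+1)$. Let $Q$ be any random probability measure on $\R^d$ whose mean is a function of $\hat\theta_1,\ldots,\hat\theta_K$ and of random numbers independent of the data. Then, for every $\theta_0$,
\[
\|W_2(Q,\Pi_n)\|_2\geq\frac{d}{5(nm)^{1/2}} .
\]
\end{theorem}

Here the subset posterior means are the $\hat\theta_j$, so the theorem covers the joint Wasserstein posterior and its calibrated version. For either of them, $d^2=o(m)$ is necessary for root mean square error $o(n^{-1/2})$. The theorem does not cover rules that use further information to choose the center. For instance, precision weighting \cite{Scott} is exact in this particular model.

\subsection{A nonlinear normal model}

Let $e_1$ be the first coordinate vector, let $P$ be the projection orthogonal to it, and put $g(t)=t-|Pt|^2e_1/2$. Suppose $X$ is normal with mean $g(\theta)$ and identity covariance. Take $\Theta=\R^d$, $\Theta_0=B(0,1)$ and the flat prior.

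\begin{proposition}\label{curved}
This model satisfies Assumptions \ref{a1}--\ref{a4} with absolute constants, and its bias is $b_m(\theta)=(d-1)e_1/(2m)$.
\end{proposition}

For $d\geq2$, Theorem \ref{main}(i) now gives
\[
W_2(\overline\Pi_n^A,\Pi_n^A)=\frac{d-1}{2m}\{1+O_p(K^{-1/2})\},
\]
both for the joint posterior and for the first coordinate. Hence the order $d/m$ is attained. As $K\to\infty$, the uncalibrated error in this model is $o_p(n^{-1/2})$ exactly when $Kd^2=o(m)$.

\section{Conclusion}

The leading error of the Wasserstein posterior is a shift, and the model determines that shift well enough to remove it for any number of subsets. What remains is of order $d(nm)^{-1/2}$, which is also the order of the information lost by reducing each subset to its estimator in the linear model.

The calibration relies on correct specification and on simulation from the whole model, including the law of any covariates. We have treated the subset posteriors as exact, so the error of their samplers is additional. Finally, the power of $d$ is optimal for the joint posterior, but a single functional may admit a smaller one.

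\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\bigskip
\noindent{\bf\LARGE Appendix}
\medskip

Section A proves the three theorems. Section B verifies the assumptions in the examples.

\section{Proofs of Theorems 1--3}

\subsection{Technical Lemmas}

\begin{lemma}\label{bary}
Let $\overline\nu$ be a barycenter of $\nu_1,\ldots,\nu_K$. For any $\gamma$ with finite second moment and any vectors $c_j$ with average $\overline c$,
\[
W_2^2(\overline\nu,\gamma+\overline c)\leq\frac4K\sum_{j=1}^KW_2^2(\nu_j,\gamma+c_j).
\]
\end{lemma}

\begin{proof}
Write $e(\mu)$ for the mean of $\mu$. Expanding the cost of a coupling gives
\[
W_2^2(\mu-\overline c,\nu_j-c_j)=W_2^2(\mu,\nu_j)+2(c_j-\overline c)^\T\{e(\mu)-e(\nu_j)\}+|c_j-\overline c|^2 .
\]
The terms in $e(\mu)$ cancel on summing over $j$. Hence $\overline\nu-\overline c$ is a barycenter of the $\nu_j-c_j$, and we may assume that all $c_j$ vanish. Then
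$W_2^2(\overline\nu,\gamma)\leq2K^{-1}\sum_j\{W_2^2(\overline\nu,\nu_j)+W_2^2(\nu_j,\gamma)\}$,
and by minimality the first sum is at most the second.
\end{proof}

\begin{lemma}\label{linear}
Under Assumptions \ref{a1} and \ref{a2}, $\|R_N(\theta)\|_2\lesssim d/N$ under $P_\theta$, for $\theta\in\Theta_0$ and $N\in\{m,n\}$. Consequently $|b_m(\theta)|\lesssim d/m$ and
\begin{equation}\label{center}
\|\overline\theta-\hat\theta-b_m(\theta_0)\|_2\lesssim d(nm)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=T_N-\theta$. If $|\delta|\leq r_0$, then $T_N$ is an interior maximizer and $S_N(T_N)=0$. Thus $S_N(\theta)=\{\int_0^1H_N(\theta+w\delta)\,\ud w\}\delta$, and
\[
|R_N(\theta)|\leq C_0\{|H_N(\theta)-I(\theta)|+L_N(\theta)|\delta|\}\,|\delta| .
\]
If $|\delta|>r_0$, then $|R_N(\theta)|\leq\{|\delta|+C_0|S_N(\theta)|\}|\delta|/r_0$. H\"older's inequality, with $1/2=1/3+1/12+1/12$ for the term in $L_N$, proves the first claim.

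Let $R_{m,j}$ be the value of $R_m(\theta_0)$ on subset $j$. The subset scores average to the full score, so
\[
\overline\theta-\hat\theta-b_m(\theta_0)=\frac1K\sum_{j=1}^K\{R_{m,j}-b_m(\theta_0)\}-R_n(\theta_0).
\]
The summands are independent and centered. The norm is therefore $\lesssim d/(mK^{1/2})+d/n$, and $mK^{1/2}=(nm)^{1/2}\leq n$.
\end{proof}

The next lemma bounds $W_2$ by a Fisher divergence, as is done for Laplace approximations in \cite{HCKB,KGB}. We use the following consequence of the Gaussian logarithmic Sobolev and transportation inequalities \cite{Gross,Tal}. If $\gamma'$ is normal with all eigenvalues of its precision matrix at least $\lambda$, and $h^2\gamma'$ is a probability measure with $h$ Lipschitz and compactly supported, then
\begin{equation}\label{lsi}
W_2^2(h^2\gamma',\gamma')\leq\frac4{\lambda^2}\int|\nabla h|^2\,\ud\gamma' .
\end{equation}

\begin{lemma}\label{normal}
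Let $\gamma=\mathcal N[0,\{nI(\theta_0)\}^{-1}]$. Under Assumptions \ref{a1}--\ref{a3},
\[
\|W_2(\Pi_{m,j},\gamma+\hat\theta_j)\|_2\lesssim d(nm)^{-1/2},\qquad \|W_2(\Pi_n,\gamma+\hat\theta)\|_2\lesssim d/n .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be either posterior, based on $N\in\{m,n\}$ observations. Let $f$ be its density and $T$ its maximum likelihood estimator. Put
\[
\delta=T-\theta_0,\quad D=|H_N(\theta_0)-I(\theta_0)|,\quad L=L_N(\theta_0),\quad V=\Big\{\int|t-T|^4\,\Pi(\ud t)\Big\}^{1/4}.
\]
Assumption \ref{a3} and Jensen's inequality give $\|V\|_{12}\lesssim(d/n)^{1/2}$. We claim that
\begin{equation}\label{path}
W_2(\Pi,\gamma+T)\lesssim\{D+(1+L)(|\delta|+V)\}\{V+(d/n)^{1/2}\}+d/n .
\end{equation}
By H\"older's inequality, the right side has norm $\lesssim d(nN)^{-1/2}$, which proves the lemma.

If $|\delta|>r_0/2$ or $V>r_0/8$, then $1\lesssim|\delta|+V$, and \eqref{path} follows from the trivial bound $W_2(\Pi,\gamma+T)\leq V+(C_0d/n)^{1/2}$.

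Otherwise, let $\chi(t)=\min\{1,(2-4|t-T|/r_0)_+\}$. This function equals one on $B(T,r_0/4)$, is supported in $B(T,r_0/2)\subseteq B(\theta_0,r_0)$, and is $(4/r_0)$-Lipschitz. Put $z=\int\chi^2\,\ud\Pi$ and $\nu=\chi^2\Pi/z$. Markov's inequality gives $1-z\leq(4V/r_0)^4\leq1/16$. Couple $\Pi$ and $\nu$ by leaving their common part $z\nu$ in place and pairing the remainders independently. This yields
\[
W_2^2(\Pi,\nu)\leq2(1-z)(r_0/2)^2+2\int(1-\chi^2)|t-T|^2\,\Pi(\ud t)\lesssim V^4 .
\]
Let $\phi$ be the density of $\gamma+T$. Since $S_N(T)=0$, almost everywhere on the support of $\chi$ we have
\[
\nabla\log\frac f\phi(t)=n\int_0^1[I(\theta_0)-H_N\{T+w(t-T)\}]\,\ud w\;(t-T)+\nabla\log\pi(t).
\]
The norm of this vector is at most $n\{D+L(|\delta|+|t-T|)\}|t-T|+C_0d$. Apply \eqref{lsi} with $\lambda=n/C_0$ and $h=\chi\{f/(z\phi)\}^{1/2}$, for which
\[
|\nabla h|^2\phi=z^{-1}\big|\nabla\chi+\tfrac12\chi\nabla\log(f/\phi)\big|^2f .
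\]
We obtain $W_2(\nu,\gamma+T)\lesssim(D+L|\delta|)V+LV^2+d/n$. The triangle inequality gives \eqref{path}.
\end{proof}

\begin{lemma}\label{lip}
Let $\eta$ be the Lipschitz constant of $b_m$ on $\Theta_0$. Under Assumptions \ref{a1} and \ref{a2}, $\eta\lesssim d/m^{1/2}$. If also Assumption \ref{a4} holds and $m\geq d^2$, then $\eta\lesssim(d/m)^{1/2}$.
\end{lemma}

\begin{proof}
Step 1: Reduction to a variance. Let $\theta,\theta'\in\Theta_0$, $v=\theta'-\theta$ and $\theta_w=\theta+wv$. The derivative in $w$ of the joint density of $m$ observations is that density times $mS_m(\theta_w)^\T v$. Therefore
\[
E_{\theta'}T_m-E_\theta T_m=\int_0^1mE_{\theta_w}\{T_mS_m(\theta_w)^\T v\}\,\ud w .
\]
Fubini's theorem applies because $T_m$ and $S_m(\theta_w)$ have bounded second moments along the segment. Now $S_m(\theta_w)$ has mean zero and covariance $I(\theta_w)/m$. Substituting the definition of $R_m$ gives
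\[
b_m(\theta')-b_m(\theta)=\int_0^1mE_{\theta_w}\{R_m(\theta_w)S_m(\theta_w)^\T v\}\,\ud w .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eta}
\eta^2\leq C_0m\sup_{\theta\in\Theta_0,\,|u|=1}\var_\theta\{u^\T R_m(\theta)\}.
\end{equation}
Lemma \ref{linear} now proves the first claim.

Step 2: Leaving out one observation. Suppose Assumption \ref{a4} holds and $m\geq d^2$. Fix $\theta$ and $u$, and write $I=I(\theta)$, $X=X_m$ and $\Delta=T_m-T_{m-1}$, where $T_{m-1}$ omits $X$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\var(Y)\leq\sum_iE(Y-Y_i)^2$ whenever $Y_i$ does not depend on the $i$th observation. Take $Y=u^\T R_m(\theta)$ and $Y_m=u^\T\{T_{m-1}-\theta-m^{-1}I^{-1}\sum_{i<m}s(X_i,\theta)\}$. By symmetry,
\[
m\var_\theta\{u^\T R_m(\theta)\}\leq\big\|u^\T\{m\Delta-I^{-1}s(X,\theta)\}\big\|_2^2 .
\]
In view of \eqref{eta}, it remains to bound the last norm by a multiple of $(d/m)^{1/2}$.

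Put $H=H_{m-1}$, $L=L_{m-1}(\theta)$, $\rho=|T_m-\theta|+|T_{m-1}-\theta|$, and
\[
\epsilon=|H(\theta)-I|+(1+L)\rho,\qquad U=|s(X,\theta)|+\Gamma\rho .
\]
Assumption \ref{a4} gives $\|\epsilon\|_{12}\lesssim(d/m)^{1/2}$ and $\|U\|_{12}\lesssim d^{1/2}+d(d/m)^{1/2}\lesssim d^{1/2}$. Let $\mathcal G$ be the event $\epsilon\leq\min\{r_0,1/(2C_0)\}$. Then $P_\theta(\mathcal G^c)\lesssim(d/m)^6\leq m^{-3}$, so
\[
\big\|\{m\Delta-I^{-1}s(X,\theta)\}1_{\mathcal G^c}\big\|_2\leq\big\|m\rho+C_0|s(X,\theta)|\big\|_6\,P_\theta(\mathcal G^c)^{1/3}\lesssim(d/m)^{1/2}.
\]

Step 3: The event $\mathcal G$. On $\mathcal G$, both estimators lie in $B(\theta,r_0)$ and solve their score equations. Hence
\[
(m-1)\widetilde H\Delta=s(X,T_m),\qquad \widetilde H=\int_0^1H(T_{m-1}+w\Delta)\,\ud w .
\]
Both $\widetilde H$ and $J=H(T_{m-1})$ are within $\epsilon$ of $I$, so their inverses have norm at most $2C_0$. It follows that $|\Delta|\lesssim U/m$. Also $|\widetilde H-J|\leq L|\Delta|$ and $|s(X,T_m)-s(X,T_{m-1})|\leq\Gamma|\Delta|$. Therefore, on $\mathcal G$,
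\[
|m\Delta-J^{-1}s(X,T_{m-1})|\lesssim(1+\Gamma+LU)U/m .
\]
The right side has $L_2$ norm $\lesssim d^{3/2}/m\leq(d/m)^{1/2}$.

Finally, $\mathcal G$ is contained in the event $\mathcal G'$ that $|T_{m-1}-\theta|\leq r_0$ and $|J-I|\leq1/(2C_0)$. This event does not depend on $X$. On it,
\begin{align*}
u^\T\{J^{-1}s(X,T_{m-1})-I^{-1}s(X,\theta)\}
={}&(J^{-1}u)^\T\{s(X,T_{m-1})-s(X,\theta)\}\\
&+\{(J^{-1}-I^{-1})u\}^\T s(X,\theta).
\end{align*}
Condition on the first $m-1$ observations. By Assumptions \ref{a1} and \ref{a4}, the conditional $L_2$ norm of the right side is $\lesssim|T_{m-1}-\theta|+|J-I|$, which is at most $\epsilon$ on $\mathcal G'$. Its unconditional norm on $\mathcal G'$ is thus $\lesssim(d/m)^{1/2}$. Adding the three contributions completes the proof.
\end{proof}

\begin{lemma}\label{iter}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\eta\leq1/2$. In Algorithm \ref{alg}, for $0\leq r\leq\tau+1$,
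\[
\|\beta_r-b_m(\theta_0)\|_2\lesssim\eta(d/n)^{1/2}+2^{-r/2}d/m .
\]
In particular, $\|\hat b-b_m(\theta_0)\|_2\lesssim\eta(d/n)^{1/2}+d(nm)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\varepsilon_r=\|\beta_r-b_m(\theta_0)\|_2$, and let $C_1d/m$ be the bound on $\|R_m(\theta)\|_2$ from Lemma \ref{linear}. Then $\varepsilon_0\leq C_1d/m$. By independence of the subsets, $\|\overline\theta-\theta_0-b_m(\theta_0)\|_2\leq C_0(d/n)^{1/2}$. Projection on $\Theta_0$ does not increase the distance to $\theta_0$, so
\begin{equation}\label{tr}
\|t_r-\theta_0\|_2\leq\|\overline\theta-\beta_r-\theta_0\|_2\leq C_0(d/n)^{1/2}+\varepsilon_r .
\end{equation}
Given $t_r$, the vector $\beta_{r+1}$ is an average of $2^r$ independent vectors with mean $b_m(t_r)$. Consequently
\[
\varepsilon_{r+1}\leq\eta\{C_0(d/n)^{1/2}+\varepsilon_r\}+2^{-r/2}C_1d/m .
\]
Since $5/2+1\leq5/\sqrt2$, induction gives $\varepsilon_r\leq2C_0\eta(d/n)^{1/2}+5\cdot2^{-r/2}C_1d/m$. The last assertion uses $2^{\tau+1}\geq K$.
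\end{proof}

\begin{lemma}\label{concave}
Suppose all eigenvalues of $H_N(t)$ are at least $\Lambda>0$ for every $t\in\Theta$. Then $|T_N-\theta|\leq|S_N(\theta)|/\Lambda$ for $\theta\in\Theta$. If $\log\pi$ is $G$-Lipschitz on $\Theta$, the posterior $\Pi$ with likelihood raised to the power $n/N$ is proper and satisfies
\[
\Big\{\int|t-T_N|^{12}\,\Pi(\ud t)\Big\}^{1/12}\leq\Big(\frac{d+10}{n\Lambda}\Big)^{1/2}+\frac G{n\Lambda}.
\]
\end{lemma}

\begin{proof}
Optimality over a convex set gives $S_N(T_N)^\T(t-T_N)\leq0$ for $t\in\Theta$, even if $T_N$ is on the boundary. By strong concavity, $S_N(t)^\T(t-T_N)\leq-\Lambda|t-T_N|^2$. Taking $t=\theta$ proves the first claim.

Use polar coordinates centered at $T_N$. On each ray, the radius $\rho$ has density proportional to $\rho^{d-1}e^{-\varphi(\rho)}$ on an interval starting at zero, with $\varphi'(\rho)\geq n\Lambda\rho-G$ almost everywhere. In particular, $\Pi$ is proper and has all moments. The integral of $(\rho^{d+10}e^{-\varphi})'$ over the interval is nonnegative. Integrating also over directions gives
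\[
n\Lambda E_\Pi\rho^{12}\leq(d+10)E_\Pi\rho^{10}+GE_\Pi\rho^{11}.
\]
By Jensen's inequality, $v=(E_\Pi\rho^{12})^{1/12}$ satisfies $n\Lambda v^2\leq d+10+Gv$, which implies the bound.
\end{proof}

\subsection{Proof of Theorem 1}

Define
\[
\omega=W_2(\overline\Pi_n^A,\gamma^A+A\overline\theta)+W_2(\Pi_n^A,\gamma^A+A\hat\theta).
\]
Since $|A|\leq1$, taking images under $A$ does not increase $W_2$. Lemma \ref{bary} with $c_j=A\hat\theta_j$ and Lemma \ref{normal} therefore give $\|\omega\|_2\lesssim d(nm)^{-1/2}$. For every $c\in\R^d$, the triangle inequality gives
\begin{equation}\label{shift}
\Big|W_2(\overline\Pi_n^A-Ac,\Pi_n^A)-|A(\overline\theta-c-\hat\theta)|\Big|\leq\omega .
\end{equation}
Taking $c=0$ and applying Lemma \ref{linear} proves (i).

For (ii), Lemma \ref{lip} gives $\eta\leq1/2$ when $m\geq Cd^2$ with $C$ large enough. Take $c=\hat b$ in \eqref{shift}. By \eqref{center} and Lemma \ref{iter},
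\begin{align*}
\|W_2(\widetilde\Pi_n^A,\Pi_n^A)\|_2&\leq\|\omega\|_2+\|\overline\theta-\hat\theta-b_m(\theta_0)\|_2+\|\hat b-b_m(\theta_0)\|_2\\
&\lesssim d(nm)^{-1/2}+\eta(d/n)^{1/2}.
\end{align*}
The two bounds on $\eta$ in Lemma \ref{lip} give the two conclusions. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}

Constants in this proof may depend on $d$ and the model. We use three facts supplied by \cite{LSD}.
\begin{enumerate}
\item[(a)] The densities have a common support, and the eigenvalues of $-\nabla s(x,t)$ lie in a fixed interval $[\lambda,\lambda']\subset(0,\infty)$ for all $x$ and all $t\in\Theta$. This is their Assumption 2, together with their Assumption 4 applied to a sample of identical observations.
\item[(b)] On a ball $B(\theta_0,\delta_0)$ in the interior of $\Theta$, the third derivatives of $\log p(x\mid\cdot)$ are bounded by a function $M(x)$ with $E_{\theta_0}M(X)^4<\infty$. This comes from their Assumptions 1 and 3.
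\item[(c)] For $A=a^\T$, the quantity $\omega$ defined above is $o_p(n^{-1/2})$ as $m\to\infty$, with $K$ arbitrary. This is the content of the first two limits in their Theorem 1(i).
\end{enumerate}

Step 1: Assumptions \ref{a1} and \ref{a2} hold with $r_0=\delta_0/4$ and $\Theta_0=B(\theta_0,r_0)$. By (a), whenever $\theta$ and $\theta+h$ lie in $\Theta$,
\[
e^{h^\T s(x,\theta)-\lambda'|h|^2/2}\leq\frac{p(x\mid\theta+h)}{p(x\mid\theta)}\leq e^{h^\T s(x,\theta)} .
\]
The left inequality gives $E_\theta e^{h^\T s(X,\theta)}\leq e^{\lambda'|h|^2/2}$. Hence $|s(X,\theta)|$ has a bounded exponential moment, uniformly on $\Theta_0$. The right inequality and the bounded Hessian then justify differentiating $\int p(x\mid\theta)=1$ twice under the integral. Thus $E_\theta s(X,\theta)=0$ and $I(\theta)=E_\theta H_N(\theta)$, whose eigenvalues lie in $[\lambda,\lambda']$.

The Marcinkiewicz--Zygmund inequality bounds $\|S_N(\theta)\|_{12}$ and $\|H_N(\theta)-I(\theta)\|_{12}$ by $CN^{-1/2}$. Lemma \ref{concave} does the same for $\|T_N-\theta\|_{12}$. Finally, $L_N(\theta)\leq CN^{-1}\sum_iM(X_i)$, and for $\theta\in\Theta_0$,
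\[
E_\theta M^3\leq E_{\theta_0}\{M^3e^{(\theta-\theta_0)^\T s(X,\theta_0)}\}
\leq(E_{\theta_0}M^4)^{3/4}\{E_{\theta_0}e^{4(\theta-\theta_0)^\T s(X,\theta_0)}\}^{1/4}\leq C .
\]

Step 2: The projected algorithm. Lemmas \ref{linear}, \ref{lip} and \ref{iter} now apply for large $m$, with $\eta\lesssim m^{-1/2}$. They give $b_m(\theta_0)=O(m^{-1})$, and show that both $\overline\theta-\hat\theta-b_m(\theta_0)$ and $\hat b-b_m(\theta_0)$ are $O_p\{(nm)^{-1/2}\}$. The two asserted relations follow from \eqref{shift} and (c). If $\log\pi$ is Lipschitz on $\Theta$, Lemma \ref{concave} gives Assumption \ref{a3}, and then $\omega=O_p\{(nm)^{-1/2}\}$.

Step 3: Removing the projection. Run both versions with the same random numbers. They agree unless $|\overline\theta-\beta_r-\theta_0|>r_0$ for some $r\leq\tau$ in the projected run. By \eqref{tr}, Lemma \ref{iter} and Markov's inequality, this has probability at most
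\[
C\sum_{r=0}^\tau(n^{-1}+2^{-r}m^{-2})\leq C/m,
\]
because $\tau+1\leq K$. The conclusions therefore hold for the unprojected version. \hfill$\blacksquare$

\subsection{Proof of Theorem 3}

For one subset, put $W=\sum_ix_ix_i^\T$ and $\delta=\hat\theta_1-\theta_0$. Then $mS_m(\theta_0)=W\delta$. The matrix $W$ is Wishart with $m$ degrees of freedom and identity scale, and $\delta\mid W\sim\mathcal N(0,W^{-1})$. Their joint density is proportional to
\[
(\det W)^{(m-d)/2}\exp[-\tr\{(\mathrm{Id}+\delta\delta^\T)W\}/2].
\]
Thus $W$ given $\delta$ is Wishart with $m+1$ degrees of freedom and scale $(\mathrm{Id}+\delta\delta^\T)^{-1}$, and $\delta$ has density proportional to $(1+|\delta|^2)^{-(m+1)/2}$. It follows that
\[
E(W\delta\mid\delta)=\frac{(m+1)\delta}{1+|\delta|^2},\qquad
\zeta=\frac{|\delta|^2}{1+|\delta|^2}\sim\mathrm{Beta}\Big(\frac d2,\frac{m+1-d}2\Big).
\]
Since $E|W\delta|^2=E\tr W=md$,
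\begin{align*}
E|W\delta-E(W\delta\mid\delta)|^2&=md-(m+1)^2E\{\zeta(1-\zeta)\}\\
&=md-\frac{(m+1)d(m+1-d)}{m+3}\geq\frac{d(d+1)m}{m+3}.
\end{align*}

The full posterior has mean $\hat\theta=\theta_0+S_n+R_n$, where $S_n$ and $R_n$ are evaluated at $\theta_0$. With $W_n$ the full Gram matrix, $R_n=(\mathrm{Id}-W_n/n)(\hat\theta-\theta_0)$, so
\[
E|R_n|^2=E\tr W_n^{-1}-\frac dn=\frac{d(d+1)}{n(n-d-1)}.
\]
The $W_2$ distance is at least the distance between means. Conditional expectation is the best mean square predictor, and $nS_n$ is a sum of $K$ independent subset scores. Therefore
\begin{align*}
\|W_2(Q,\Pi_n)\|_2&\geq\|S_n-E(S_n\mid\hat\theta_1,\ldots,\hat\theta_K)\|_2-\|R_n\|_2\\
&\geq\frac{\{d(d+1)K\}^{1/2}}n\left[\Big(\frac m{m+3}\Big)^{1/2}-\Big\{\frac n{K(n-d-1)}\Big\}^{1/2}\right].
\end{align*}
For $K\geq2$ and $m\geq10(d+1)$, the bracket is at least $(20/23)^{1/2}-(10/19)^{1/2}>1/5$. Finally, $K^{1/2}/n=(nm)^{-1/2}$. \hfill$\blacksquare$

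\section{Justification of the Assumptions}

\noindent{\bf Proof of Proposition \ref{glm}.}
Take $r_0=1$. In both models $s(X,t)=x\{y-\psi'(x^\T t)\}$, where $\psi''$ is even, $0<\psi''\leq1$ and $|\psi'''|\leq1$. Hence $\|s(X,\theta)\|_q\leq C_qd^{1/2}$ for every fixed $q$, and
\[
\Gamma\leq|x|^2,\qquad |u^\T\{s(X,t)-s(X,\theta)\}|\leq|u^\T x|\,|x^\T(t-\theta)| .
\]
These give the single observation bounds in Assumption \ref{a4}. The Marcinkiewicz--Zygmund inequality in Hilbert space gives $\|S_N(\theta)\|_q\leq C_q(d/N)^{1/2}$.

Let $\Lambda_N$ be the infimum over $\Theta$ of the smallest eigenvalue of $H_N$. We show that $\|1/\Lambda_N\|_{48}\leq C$ for $N\geq Cd$. The smallest eigenvalue $\lambda_N$ of $N^{-1}\sum_ix_ix_i^\T$ satisfies $P(\lambda_N\leq\epsilon)\leq(C\epsilon)^{(N-d+1)/2}$ for $N\geq2d$ \cite{CD}. It therefore has bounded negative moments of any fixed order when $N\geq Cd$. This settles the linear model, where $\Lambda_N=\lambda_N$ and $I(\theta)$ is the identity.

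In the logistic model, put $\varrho'=\varrho+2$ and consider the sets
\[
\{x:|x^\T t|\leq2\varrho',\ |x^\T u|\geq1/4\},\qquad t\in\Theta,\quad|u|=1 .
\]
Each has probability at least $1/2$, which gives $u^\T I(t)u\geq\psi''(2\varrho')/32$ and hence Assumption \ref{a1}. The class has Vapnik--Chervonenkis dimension $O(d)$. For $N\geq Cd$, the uniform law of large numbers \cite[Theorem 8.3.23]{Ver} and the bounded differences inequality show that every such set contains at least $N/4$ covariates, except on an event of probability $e^{-cN}$. Off that event, $\Lambda_N\geq\psi''(2\varrho')/64$. On it, we use
\[
\Lambda_N\geq\tfrac14\lambda_Ne^{-\varrho'\max_i|x_i|},\qquad Ee^{q\max_i|x_i|}\leq Ne^{qd^{1/2}+q^2/2}.
\]
By H\"older's inequality, this event contributes at most $CNe^{Cd^{1/2}-cN/3}\leq C$ to $E\Lambda_N^{-48}$. Lemma \ref{concave} now gives $\|T_N-\theta\|_{24}\leq C(d/N)^{1/2}$ and Assumption \ref{a3} in both models.

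The matrix $H_N(\theta)$ is the sample second moment of the centered sub-Gaussian vectors $\psi''(x_i^\T\theta)^{1/2}x_i$. Integrating the tail bound in \cite[Theorem 4.6.1]{Ver} gives $\|H_N(\theta)-I(\theta)\|_{24}\leq C(d/N)^{1/2}$. Lastly, H\"older's inequality gives $L_N(\theta)\leq F^3/N$, where $F=\sup_{|u|=1}(\sum_i|x_i^\T u|^3)^{1/3}$. This is a $1$-Lipschitz function of the Gaussian design, and $EF\leq C(N^{1/3}+d^{1/2})$ by Chevet's inequality \cite[Section 8.7]{Ver}. Gaussian concentration yields $\|L_N(\theta)\|_{24}\leq C(1+d^{3/2}/N)\leq C$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{curved}.}
Take $r_0=1$, and write the sample mean as $\overline X=g(\theta)+N^{-1/2}Z$ with $Z$ standard normal. Since $g^{-1}(z)=z+|Pz|^2e_1/2$ and $T_N=g^{-1}(\overline X)$,
\[
T_N-\theta=N^{-1/2}\{Z+(\theta^\T PZ)e_1\}+\frac{|PZ|^2}{2N}e_1 .
\]
This gives the bias and the moment bounds for $T_N$. The Jacobian is $\nabla g(t)=\mathrm{Id}-e_1t^\T P$, and
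\[
I(t)=\nabla g(t)^\T\nabla g(t),\qquad S_N(t)=\nabla g(t)^\T\{\overline X-g(t)\},\qquad
H_N(t)=I(t)+e_1^\T\{\overline X-g(t)\}P .
\]
On $\Theta_0$, the eigenvalues of $I(\theta)$ lie in $[1/4,4]$. Also $|S_N(\theta)|\leq2N^{-1/2}|Z|$, $|H_N(\theta)-I(\theta)|\leq N^{-1/2}|e_1^\T Z|$ and $L_N(\theta)\leq C$. For one observation, $\Gamma\leq C+|e_1^\T Z|$. These bounds give Assumptions \ref{a1}, \ref{a2} and \ref{a4}.

The Jacobian has determinant one, so each posterior is the law of $g^{-1}(\overline X+n^{-1/2}Z')$ for an independent standard normal vector $Z'$. The distance of this point from $T_N$ is at most $(1+|P\overline X|)n^{-1/2}|Z'|+|Z'|^2/(2n)$. Since $|P\overline X|\leq1+N^{-1/2}|Z|$ and $d\leq N$, Assumption \ref{a3} follows. \hfill$\blacksquare$

\end{document}
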